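# A Short Proof of the Error Bound for the Distributed Regularized Smoothed Support Tensor Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classification with tensor covariates often relies on data held by several machines. For this setting, Song, Wang, Zhang and Zhao proposed a smoothed support tensor machine with a tubal nuclear norm penalty, and derived the convergence rate of its communication-efficient version by a covering argument and Bernstein's inequality. This article gives a short, self-contained proof of that rate. One deviation bound for the gradient, obtained from the contraction principle, is inserted into the first-order optimality condition. The proof needs no rank condition on the initial estimator, allows all three dimensions of the tensor to diverge, and gives a smaller remainder term.

*Key words and phrases:* Contraction principle; Distributed estimator; Low tubal rank; Support tensor machine; Tubal nuclear norm.

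## 1. Introduction

Color images and many other measurements are naturally stored as three-way arrays. Support tensor machines (STMs) classify such data with a low-rank coefficient tensor. Lian (2021) obtained rates for STMs with convex decomposable penalties. Song et al. (2025) combined the tubal nuclear norm (t-TNN; Kilmer and Martin, 2011; Lu et al., 2020) with the convolution-smoothed hinge loss (Wang et al., 2023), and called the result the regularized smoothed support tensor machine (RSSTM).

When the sample is spread over several machines, the loss on one machine can be corrected by gradients sent from the others (Shamir et al., 2014; Wang et al., 2017; Jordan et al., 2019). Communication-efficient estimators have been analyzed for smoothed quantile regression (Tan et al., 2022), support vector machines with matrix data (Xu et al., 2024) and Huber matrix regression (Wang et al., 2025). The main theorem of Song et al. (2025), their Theorem 4, is the error bound for the distributed RSSTM. As described in their Section 3.2, its proof rests on a covering argument and Bernstein's inequality. It also assumes that the initial estimator has low rank, which they verify by a separate theorem. We know of no other proof.

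This article proves that theorem by a more direct route. Its contributions are as follows.

(1) The usual scheme (Negahban et al., 2012) bounds the gradient, deduces that the error lies in a cone, and then proves restricted strong convexity of the empirical loss. We use a single uniform bound on the gradient (Lemma S3.1), which serves both the initial and the final estimator. The loss is never discretized in its parameter, so there are no covers of low-rank tensors and no approximation errors. Nets of constant mesh appear only to evaluate norms of linear functionals. We also do not need to show that the error lies in the cone.

(2) The resulting statement is stronger. The rank condition on the initial estimator and the third term of the tuning parameter are unnecessary, and the remainder in the Frobenius bound is smaller by a factor of at least $\sqrt r\,(I_1I_3\vee I_2I_3)$.

The tools are not new. Contraction together with localization by convexity is used by van de Geer (2008); see also Alquier et al. (2019). Mei et al. (2018) and Foster et al. (2018) apply contraction to gradients. Absorbing part of the noise in the penalty and part in the curvature is the idea of the empirical process condition of Elsener and van de Geer (2019). The step specific to this article is to measure gradient increments against the sum of the t-TNN and a curvature seminorm, which makes these ideas work for every $I_3$.

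Section 2 gives the model and the assumptions, Section 3 states the distributed results, and Section 4 concludes. All proofs are in Appendices S1–S3.

**Notation.** For tensors of size $I_1\times I_2\times I_3$, put
$$I=I_1\vee I_2,\qquad d=II_3,\qquad q=(I_1\wedge I_2)I_3,\qquad p=I_1I_2I_3=Iq .$$
The Frobenius norm, the t-TNN and its dual are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$; see Appendix S1. For a pair $v=(\delta,\mathcal D)$ of a scalar and a tensor, set $\|v\|_F^2=\delta^2+\|\mathcal D\|_F^2$, $\|v\|_*=|\delta|+\|\mathcal D\|_*$ and $\|v\|=|\delta|\vee\|\mathcal D\|$. The average over the first $\nu$ observations is $\mathbb E_\nu$. Positive constants $c,C$ may change between occurrences and do not depend on $n,N,r,I_1,I_2,I_3$.

## 2. Smoothed STM with a tubal nuclear norm penalty

### 2.1 Model and estimation

Let $(y_i,\mathcal X_i)$ be independent copies of $(y,\mathcal X)\in\{-1,1\}\times\mathbb R^{I_1\times I_2\times I_3}$. Write $z=y(1,\mathcal X)$ and $\theta=(\beta,\mathcal B)$, so that $\langle z,\theta\rangle=y(\beta+\langle\mathcal B,\mathcal X\rangle)$.

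The loss $L$ is the convolution of $(1-t)_+$ with the Gaussian or Epanechnikov kernel $K_h$, for a fixed bandwidth $h$. Since $L''(t)=K_h(1-t)$, there is a constant $\kappa$ such that
$$|L'|\le1,\qquad 0\le L''\le\kappa,\qquad |L''(s)-L''(t)|\le\kappa|s-t|. \tag{2.1}$$
Let $R(\theta)=\mathbb EL(\langle z,\theta\rangle)$ and $Q_1(\theta)=\mathbb E_nL(\langle z,\theta\rangle)$. The RSSTM estimator minimizes $Q_1(\theta)+\lambda\|\mathcal B\|_*$.

### 2.2 Theoretical results

**Assumption 1.** The risk $R$ is minimized at $\theta^*=(\beta^*,\mathcal B^*)$, and $\mathcal B^*$ has tubal rank at most $r$, where $1\le r\le I_1\wedge I_2$.

**Assumption 2.** For all $v$, $\|\langle z,v\rangle\|_{\psi_2}\le C\|v\|_F$ and $\mathbb E\langle z,v\rangle^2\ge c\|v\|_F^2$.

Let $\mathcal B^*=\mathcal U*\mathcal S*\mathcal V^{\mathsf H}$ be the skinny t-SVD. For a tensor $\mathcal D$, put $\mathcal D^\perp=(\mathrm{Id}-\mathcal U*\mathcal U^{\mathsf H})*\mathcal D*(\mathrm{Id}-\mathcal V*\mathcal V^{\mathsf H})$ and $\mathcal D^0=\mathcal D-\mathcal D^\perp$. Define the cone
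$$\mathscr C=\{(\delta,\mathcal D):\ \|\mathcal D^\perp\|_*\le3\|\mathcal D^0\|_*+|\delta|\}.$$

**Assumption 3.** For some constant $t_0>0$, $R(\theta^*+\Delta)-R(\theta^*)\ge c\|\Delta\|_F^2$ whenever $\Delta\in\mathscr C$ and $\|\Delta\|_F\le t_0$.

**Remark 1.** These are Assumptions 1, 2 and 4 of Song et al. (2025). They measure $\Delta$ by $(\delta^2+\mathbb E\langle\mathcal X,\mathcal D\rangle^2)^{1/2}$, which is equivalent to $\|\Delta\|_F$ under Assumption 2.

We first record the single-machine rate. It follows from the same lemmas by the argument of van de Geer (2008), and it is not used in Section 3.

**Proposition 1.** *Under Assumptions 1–3, let $C\sqrt{(d+I_3\log I_3)/n}\le\lambda\le c/\sqrt r$, with $C$ large and $c$ small. With probability at least $1-2e^{-cn\lambda^2/I_3}$, the error $\Delta$ of every RSSTM estimator satisfies $\|\Delta\|_F\le C\lambda\sqrt r$ and $\|\Delta\|_*\le C\lambda r$.*

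These are the error bounds in Theorem 1 of Song et al. (2025), with an explicit condition on $\lambda$ and a different tail probability.

## 3. Communication-efficient distributed RSSTM

### 3.1 Model and estimation

Suppose that $m$ machines hold $n\ge3$ observations each, and that the first machine holds observations $1,\dots,n$. Put $N=mn$ and $Q(\theta)=\mathbb E_NL(\langle z,\theta\rangle)$. Given an initial estimator $\widehat\theta$, the distributed estimator $\breve\theta=(\breve\beta,\breve{\mathcal B})$ minimizes
$$\breve Q(\theta)+\lambda\|\mathcal B\|_*,\qquad\text{where}\quad\breve Q(\theta)=Q_1(\theta)-\langle\nabla Q_1(\widehat\theta)-\nabla Q(\widehat\theta),\theta\rangle. \tag{3.1}$$

### 3.2 Statistical properties of the distributed estimator

The next condition is Assumption 5 of Song et al. (2025) without its rank requirement. The initial estimator may depend on the data in any way.

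**Assumption 4.** $\|\widehat\theta-\theta^*\|_*\le c_n:=Cr\sqrt{d/n}$.

**Theorem 1.** *Let Assumptions 1–4 hold and fix $\alpha>0$. There are constants $C_1,C_2,C$ with the following property. Suppose that*
$$C_1\Big(\sqrt{\frac{d\log n}{N}}+\frac{rd\sqrt{\log n}}{n}\Big)\le\lambda\le\sqrt{\frac dn}\,\log n,\qquad n\ge C_2\,rd^2q\log^4n. \tag{3.2}$$
*Then, with probability at least $1-n^{-\alpha}$, (3.1) has a minimizer, and every minimizer satisfies*
$$\|\breve\theta-\theta^*\|_F\le C(\lambda\sqrt r+\sqrt{I_3}\,\eta_n),\qquad\|\breve\theta-\theta^*\|_*\le C(\lambda r+\eta_n),$$
*where $\eta_n=rdq(\log n)^{5/2}/n$.*

**Corollary 1** (Theorem 4 of Song et al., 2025). *Let Assumptions 1–4 hold and fix $\alpha>0$. Take*
$$\lambda\asymp\sqrt{\frac{d\log N}{N}}+\frac{rd\sqrt{\log n}}{n}+\frac{r^2d^{5/2}\log^2n}{n^{3/2}} \tag{3.3}$$
*with a sufficiently large constant, and put*
$$b_n=\sqrt{d\log n},\qquad a_n=C\Big\{\lambda\sqrt r+\frac{b_n^3r^{3/2}I_1I_2I_3^2\log n}{n}\Big\}.$$
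*If $a_n=O(1)$, then for all large $n$, with probability at least $1-n^{-\alpha}$,*
$$\mathbb E\big[(\breve\beta-\beta^*+\langle\mathcal X,\breve{\mathcal B}-\mathcal B^*\rangle)^2\big]\le a_n^2,$$
$$(\breve\beta-\beta^*)^2+\|\breve{\mathcal B}-\mathcal B^*\|_F^2\le a_n^2,\qquad\|\breve{\mathcal B}-\mathcal B^*\|_*\le C\sqrt r\,a_n,$$
*where the expectation is over an independent copy of $\mathcal X$.*

**Remark 2.** The original statement does not display the condition $a_n=O(1)$, although its curvature assumption concerns small radii only. The condition excludes no informative case. Indeed, $-\theta^*\in\mathscr C$ and $R(0)-R(\theta^*)\le L(0)$, so Assumption 3 and convexity give $\|\theta^*\|_F\le C$. For large $a_n$, the constant estimator $0$ therefore meets all three bounds.

Some restriction on the dimensions is also necessary. Take $I_2=I_3=r=1$, $m=3$ and $I_1=N^2$. Let $\mathcal X$ be standard Gaussian, let $y$ be an independent fair sign, and use the Epanechnikov kernel with $h=2$. Assumptions 1–3 hold with $\theta^*=0$. With probability tending to one, some $\widehat{\mathcal B}$ of norm $O(N^{-1/2})$ has $\langle\widehat{\mathcal B},\mathcal X_i\rangle=3$ on the first machine and $-3$ on the others. For $\widehat\theta=(0,\widehat{\mathcal B})$ and all $\beta\ge3$, we have $\partial_\beta\breve Q(\beta,0)=\partial_\beta Q(\widehat\theta)$, which tends to $-1/6$ in probability. Then (3.1) is unbounded below for every $\lambda$.

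**Remark 3.** The bandwidth does not appear in the original bound, and we absorb it into the constants. Uniformity as $h\to0$ is not claimed and should not be expected. In fixed dimension, if the margin has a positive density near $1$, an initial error of order $n^{-1/2}$ leaves a fluctuation of order $n^{-1}h^{-1/2}$ in $\nabla\breve Q(\theta^*)$. By contrast, $a_n=O(n^{-1}\log^{5/2}n)$ for $N\ge n^2$.

## 4. Discussion

The proof of Theorem 1 uses the loss only through (2.1), so it covers every bounded Lipschitz kernel density with a finite first moment.

The curvature seminorm is there to handle large $I_3$. The unit ball of the t-TNN contains tensors of Frobenius norm $\sqrt{I_3}$, and bounding the gradient increments in the dual norm alone costs this factor. We let the curvature absorb the excess, which produces the term $\eta_n$. We do not know whether that term is sharp. The rank guarantees and the algorithmic results of Song et al. (2025) are separate statements and are not treated here.

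## Supplementary Materials

We use elementary properties of sub-Gaussian and sub-exponential variables (Vershynin, 2018, Chapter 2). We also use the volumetric bound: the unit ball and the unit sphere of any norm on $\mathbb R^k$ have $\epsilon$-nets with at most $(1+2/\epsilon)^k$ points. The only other probabilistic inputs are the two classical inequalities stated in Appendix S2.

### S1. Background on the tubal nuclear norm

Let $\bar D_1,\dots,\bar D_{I_3}$ be the frontal slices of $\mathcal D$ after the discrete Fourier transform along the third mode. The t-product acts on these slices by matrix multiplication, and the tubal rank is their largest rank. Moreover,
$$\|\mathcal D\|_F^2=\frac1{I_3}\sum_k\|\bar D_k\|_F^2,\qquad\|\mathcal D\|_*=\frac1{I_3}\sum_k\|\bar D_k\|_*,\qquad\|\mathcal D\|=\max_k\|\bar D_k\|_{op},$$
and the last two norms are dual to each other (Lu et al., 2020). In particular,
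$$\|v\|_F\le\sqrt{I_3}\,\|v\|_*,\qquad\text{so}\qquad\|\langle z,v\rangle\|_{\psi_2}\le C\sqrt{I_3}\,\|v\|_*. \tag{S1.1}$$

For $\Delta=(\delta,\mathcal D)$, write $\pi(\Delta)=\|\mathcal B^*+\mathcal D\|_*-\|\mathcal B^*\|_*$, and note that $\pi(\Delta)\ge-\|\Delta\|_*$. Part (a) below is the usual decomposability argument (Negahban et al., 2012; Song et al., 2025).

**Lemma S1.1.** *(a) If $\Delta\in\mathscr C$, then $\|\Delta\|_*\le6\sqrt r\|\Delta\|_F$. If $\Delta\notin\mathscr C$, then $\pi(\Delta)\ge\|\Delta\|_*/2$.*

*(b) There is a set $\mathscr A$ in the unit ball of $\|\cdot\|_*$ such that $\log|\mathscr A|\le C(I+\log I_3)$ and $\|v\|\le2\max_{a\in\mathscr A}\langle v,a\rangle$ for all $v$.*

*Proof.* (a) The Fourier slices of $\mathcal D^0$ have rank at most $2r$, so $\|\mathcal D^0\|_*\le\sqrt{2r}\|\mathcal D\|_F$. On $\mathscr C$ this gives $\|\Delta\|_*\le4\|\mathcal D^0\|_*+2|\delta|\le6\sqrt r\|\Delta\|_F$.

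Corresponding slices of $\mathcal B^*$ and $\mathcal D^\perp$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. Hence $\pi(\Delta)\ge\|\mathcal D^\perp\|_*-\|\mathcal D^0\|_*$. Off $\mathscr C$, this exceeds $(\|\mathcal D^\perp\|_*+\|\mathcal D^0\|_*+|\delta|)/2$.

(b) Consider the functionals $(\delta,\mathcal D)\mapsto\pm\delta$ and $(\delta,\mathcal D)\mapsto\mathrm{Re}(x_1^{\mathsf H}\bar D_kx_2)$, where $k\le I_3$ and $x_j$ runs over a $1/4$-net of the unit sphere of $\mathbb C^{I_j}$. There are at most $2+9^{4I}I_3$ of them, and their maximum at $v$ is at least $\|v\|/2$. Each is bounded by $\|v\|$, so by duality it equals $\langle v,a\rangle$ for some $a$ with $\|a\|_*\le1$. ∎

Put $u=\langle z,\theta^*\rangle$. Since $\mathbb E[L'(u)z]=\nabla R(\theta^*)=0$, the sub-Gaussian tail bound, (S1.1) and part (b) give
$$P\big(\|\mathbb E_\nu[L'(u)z]\|>x\big)\le|\mathscr A|\exp(-c\nu x^2/I_3). \tag{S1.2}$$

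### S2. A comparison lemma and the proof of Proposition 1

Let $\sigma_i$ be independent random signs, independent of the data, and let $\Phi:[0,\infty)\to[0,\infty)$ be convex and increasing.

- *Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.1). For a class of integrable functions $f$,
$$\mathbb E\Phi\Big(\sup_f\Big|\sum_i\{f(z_i)-\mathbb Ef(z)\}\Big|\Big)\le\mathbb E\Phi\Big(2\sup_f\Big|\sum_i\sigma_if(z_i)\Big|\Big).$$
- *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). For a bounded set $T\subset\mathbb R^\nu$ and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
$$\mathbb E\Phi\Big(\sup_{s\in T}\Big|\sum_i\sigma_i\varphi_i(s_i)\Big|\Big)\le\mathbb E\Phi\Big(2\sup_{s\in T}\Big|\sum_i\sigma_is_i\Big|\Big).$$

**Lemma S2.1.** *Suppose that $\phi(z,0)=0$ and that $\phi(z,\cdot)$ is $\ell(z)$-Lipschitz on $[-\rho\|z\|,\rho\|z\|]$, where $\mathbb E\ell(z)^2<\infty$. Then, for all $t,x>0$,*
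$$P\Big(\sup_{\|\Delta\|_*\le\rho}\big|(\mathbb E_\nu-\mathbb E)\phi(z,\langle z,\Delta\rangle)\big|>8\rho x\Big)\le\sum_{a\in\mathscr A}\Big\{e^{-tx}\,\mathbb E\cosh\big(t\ell(z)\langle z,a\rangle\big)\Big\}^\nu .$$

*Proof.* Call the supremum $Y$ and take $\Phi(s)=e^{ts/(8\rho)}$. Symmetrize, and then apply contraction conditionally on the data, with $s_i=\ell(z_i)\langle z_i,\Delta\rangle$. This gives
$$\mathbb E\Phi(\nu Y)\le\mathbb E\Phi\Big(4\rho\Big\|\sum_i\sigma_i\ell(z_i)z_i\Big\|\Big)\le\sum_{a\in\mathscr A}\mathbb E\exp\Big(t\sum_i\sigma_i\ell(z_i)\langle z_i,a\rangle\Big),$$
where the last step is Lemma S1.1(b). Independence and Markov's inequality finish the proof. ∎

**Proof of Proposition 1.** Put $b=M\lambda\sqrt r$ and $\rho=6\sqrt r\,b$, with $M$ a large constant. The upper bound on $\lambda$ ensures $b\le t_0$. Apply (S1.2) with $x=\lambda/4$. Apply Lemma S2.1 with $\phi(z,s)=L(u+s)-L(u)$, $\ell=1$, $x=\lambda/8$ and $t=c\lambda/I_3$, using $\mathbb E\cosh(t\langle z,a\rangle)\le e^{Ct^2I_3}$. With the stated probability,
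$$\|\nabla Q_1(\theta^*)\|\le\lambda/4,\qquad\sup_{\|\Delta\|_*\le\rho}|(Q_1-R)(\theta^*+\Delta)-(Q_1-R)(\theta^*)|\le\lambda\rho .$$

Consider the convex set of those $\Delta$ with $Q_1(\theta^*+\Delta)-Q_1(\theta^*)+\lambda\pi(\Delta)\le0$. It contains $0$. By convexity of $Q_1$, its elements satisfy $\pi(\Delta)\le\|\Delta\|_*/4$, so they lie in $\mathscr C$. An element with $\|\Delta\|_F=b$ would have $\|\Delta\|_*\le\rho$ and
$$cb^2\le R(\theta^*+\Delta)-R(\theta^*)\le2\lambda\rho=12b^2/M,$$
which is false for large $M$. Hence $\|\Delta\|_F<b$ and $\|\Delta\|_*\le\rho$ on the whole set. ∎

### S3. Proofs of Theorem 1 and Corollary 1

Put $\varepsilon=\sqrt{d\log n/n}$ and $w=L''(u)$. Define the centered gradient and the curvature seminorm by
$$G_\nu(\Delta)=(\mathbb E_\nu-\mathbb E)\big[L'(u+\langle z,\Delta\rangle)z\big],\qquad\|v\|_w^2=\mathbb E[w^2\langle z,v\rangle^2].$$
The next two lemmas hold, with constants independent of $\rho$, for any nonrandom $\rho>0$ such that
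$$q\varepsilon\log n\le1,\qquad\rho^2I_3d\log^2n\le1. \tag{S3.1}$$
The first condition gives $d\le n$ and $q^2\le n$. Hence $\log|\mathscr A|\le CI\log n$. Lemma S1.1(b) and the moment bound for a maximum of sub-Gaussian variables then give $(\mathbb E\|z\|^4)^{1/2}\le Cd\log n$.

**Lemma S3.1.** *With probability at least $1-n^{-\alpha-1}$, for $\nu\in\{n,N\}$, all $\|\Delta\|_*\le\rho$ and all $v$,*
$$|\langle G_\nu(\Delta)-G_\nu(0),v\rangle|\le C\rho\varepsilon\big\{\|v\|_*+\sqrt{q\log n}\,\|v\|_w\big\}.$$

*Proof.* Write $L'(u+s)-L'(u)=f_1(z,s)+f_2(z,s)$ with $f_1(z,s)=ws$. By (2.1), on $|s|\le\rho\|z\|$ these functions have Lipschitz constants $g_1=w$ and $g_2=\kappa\min(1,\rho\|z\|)$. Both are at most $\kappa$.

Let $\mathscr N_1$ be a $1/2$-net of the unit ball of the norm in braces, and let $\mathscr N_2=\mathscr A$. Put $k_1=p$ and $k_2=I$. Then $|\mathscr A||\mathscr N_j|\le n^{Ck_j}$, and each $v\in\mathscr N_j$ satisfies
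$$\|v\|_*\le1,\qquad\mathbb E[g_j^2\langle z,v\rangle^2]\le\frac{CI}{k_j\log n}. \tag{S3.2}$$
For $j=1$, this follows from the definition of the norm, since $I/p=1/q$. For $j=2$, Cauchy–Schwarz bounds the expectation by $C\rho^2I_3d\log n\le C/\log n$.

Fix $v\in\mathscr N_j$ and $a\in\mathscr A$. Put $\xi=g_j\langle z,v\rangle\langle z,a\rangle$ and $t=c_0k_j\varepsilon/d$, with $c_0$ a small constant. Then $\|\xi\|_{\psi_1}\le CI_3$ by (S1.1), and $tI_3\log n\le c_0$ by (S3.1). In particular, $\mathbb E[\xi^4e^{2t|\xi|}]\le CI_3^4$.

Outside an event of probability at most $n^{-2}$, both $\langle z,v\rangle^2$ and $\langle z,a\rangle^2$ are at most $CI_3\log n$, and so $t|\xi|\le C$. Using (S3.2) there, and Cauchy–Schwarz on the exceptional event, we get
$$\mathbb E[\xi^2e^{t|\xi|}]\le CI_3\log n\cdot\frac{I}{k_j\log n}+\frac{CI_3^2}{n}\le\frac{Cd}{k_j},$$
because $I_3^2/n\le I_3/q=d/p$. Since $\cosh s\le1+s^2e^{|s|}$, it follows that $\mathbb E\cosh(t\xi)\le e^{Ct\varepsilon}$.

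Now apply Lemma S2.1 to $\phi(z,s)=f_j(z,s)\langle z,v\rangle$, with $x$ a large constant multiple of $\varepsilon$. Since $\nu t\varepsilon\ge c_0k_j\log n$, a union bound shows that, with the stated probability,
$$\big|(\mathbb E_\nu-\mathbb E)\big[f_j(z,\langle z,\Delta\rangle)\langle z,v\rangle\big]\big|\le C\rho\varepsilon$$
for both $j$, both $\nu$, all $v\in\mathscr N_j$ and all $\|\Delta\|_*\le\rho$. The expression inside the absolute value is linear in $v$. Passing from each $\mathscr N_j$ to the corresponding unit ball therefore costs a factor $2$. Adding the two bounds proves the lemma. ∎

The second lemma concerns the population risk only.

**Lemma S3.2.** *(a) If $\Delta\in\mathscr C$, then $\|\Delta\|_w\ge c\|\Delta\|_F$.*

*(b) If $\|\Delta\|_*\le\rho$, then $\langle\nabla R(\theta^*+\Delta),\Delta\rangle\ge c\|\Delta\|_w^2-C\rho\varepsilon\|\Delta\|_*$.*

*Proof.* Put $s=\langle z,\Delta\rangle$.

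(a) Apply Assumption 3 to $t\Delta$ and let $t\downarrow0$. Together with Cauchy–Schwarz, this gives $c\|\Delta\|_F^2\le\mathbb E[ws^2]\le C\|\Delta\|_w\|\Delta\|_F$.

(b) The left side equals $\mathbb E[s\{L'(u+s)-L'(u)\}]$, and the integrand is nonnegative. If $|s|\le1$, then $L''\ge w/2$ within distance $w|s|/(2\kappa)\le|s|$ of $u$, so the integrand is at least $w^2s^2/(4\kappa)$. The left side is thus at least $\|\Delta\|_w^2/(4\kappa)-C\,\mathbb E[s^2;|s|>1]$. By Cauchy–Schwarz, (S1.1) and (S3.1),
$$\mathbb E[s^2;|s|>1]\le CI_3\|\Delta\|_*^2\,e^{-cd\log^2n}\le C\rho\varepsilon\|\Delta\|_* .\qquad∎$$

**Proof of Theorem 1.** Put
$$\rho=c_n+Mr\lambda,\qquad\eta=\rho\,q\varepsilon\log n .$$
The constant $M$ is chosen below, and $C_2$ is chosen after $M$. By (3.2), $\rho\le(C+M)r\varepsilon\sqrt{\log n}$. Since $rI_3\le q\le d$,
$$(q\varepsilon\log n)^2\le1/C_2,\qquad\rho^2I_3d\log^2n\le(C+M)^2/C_2 .$$
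Hence (S3.1) holds for large $C_2$. We work on the event where the conclusion of Lemma S3.1 holds and $\|G_N(0)\|\le C\sqrt{d\log n/N}$. By (S1.2), its probability is at least $1-n^{-\alpha}$.

Let $\theta^*+\Delta$ be any minimizer of (3.1) over the compact ball $\|\Delta\|_*\le\rho$. Moving from it toward $\theta^*$ cannot decrease the objective. By convexity of the penalty,
$$\langle\nabla\breve Q(\theta^*+\Delta),\Delta\rangle+\lambda\pi(\Delta)\le0 .$$
With $\widehat\Delta=\widehat\theta-\theta^*$, the definition of $\breve Q$ gives
$$\nabla\breve Q(\theta^*+\Delta)=\nabla R(\theta^*+\Delta)+G_N(0)+\{G_n(\Delta)-G_n(\widehat\Delta)\}+\{G_N(\widehat\Delta)-G_N(0)\}.$$
Both $\Delta$ and $\widehat\Delta$ lie in the ball. Lemma S3.1 with $v=\Delta$ and Lemma S3.2(b) therefore yield
$$c\|\Delta\|_w^2+\lambda\pi(\Delta)\le C\Big(\sqrt{\frac{d\log n}{N}}+\rho\varepsilon\Big)\|\Delta\|_*+C\rho\varepsilon\sqrt{q\log n}\,\|\Delta\|_w .$$

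Here $\rho\varepsilon=Crd\sqrt{\log n}/n+Mr\varepsilon\lambda$ and $r\varepsilon\le C_2^{-1/2}$. For large $C_1$ and $C_2$, the coefficient of $\|\Delta\|_*$ is thus at most $\lambda/4$, and $\rho\varepsilon\le\lambda$. The last term is then at most $\frac c2\|\Delta\|_w^2+C\lambda\eta$. Consequently,
$$\frac c2\|\Delta\|_w^2+\lambda\pi(\Delta)\le\frac\lambda4\|\Delta\|_*+C\lambda\eta. \tag{S3.3}$$

If $\Delta\notin\mathscr C$, then (S3.3) and Lemma S1.1(a) give $\|\Delta\|_*\le C\eta$. By (S1.1), $\|\Delta\|_F\le C\sqrt{I_3}\,\eta$.

If $\Delta\in\mathscr C$, then (S3.3) and Lemmas S1.1(a) and S3.2(a) give $\|\Delta\|_F^2\le C\lambda\sqrt r\|\Delta\|_F+C\lambda\eta$. Hence $\|\Delta\|_F\le C(\lambda\sqrt r+\eta/\sqrt r)$, while $\|\Delta\|_*\le6\sqrt r\|\Delta\|_F$.

In both cases,
$$\|\Delta\|_F\le C_3(\lambda\sqrt r+\sqrt{I_3}\,\eta),\qquad\|\Delta\|_*\le C_3(\lambda r+\eta), \tag{S3.4}$$
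where $C_3$ does not depend on $M$. Take $M=3C_3$, and take $C_2$ so large that also $C_3q\varepsilon\log n\le1/3$. Then $\|\Delta\|_*\le2\rho/3$.

Every minimizer over the ball is therefore interior, and by convexity it is a global minimizer. The set of global minimizers is convex, meets the interior of the ball and misses its boundary, so it lies inside the ball. Thus (S3.4) holds for all global minimizers. Finally, $\eta\le Cr\varepsilon^2q(\log n)^{3/2}=C\eta_n$. ∎

**Proof of Corollary 1.** Since $I_1I_2I_3^2=dq$, the second term in the braces defining $a_n$ equals $\sqrt r\,d^{3/2}\eta_n$, which is at least $\sqrt{I_3}\,\eta_n$. Its boundedness gives $r^{3/2}d^{5/2}q\le Cn$. As $q\le d$,
$$rd^2q\le(r^{3/2}d^{5/2}q)^{6/7}\le Cn^{6/7}.$$
So the sample size condition in (3.2) holds for large $n$.

After division by $\varepsilon$, the three terms of (3.3) are at most $1$, $r\sqrt{d/n}$ and $r^2d^2(\log n)^{3/2}/n$. The last two tend to zero, because $r^2d^2\le rd^2q$. Hence $\lambda=O(\varepsilon)$, which gives the upper bound on $\lambda$ in (3.2) for large $n$. The lower bound follows from $N\ge n$.

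Theorem 1 now gives the Frobenius and t-TNN bounds. The prediction bound follows from $\mathbb E\langle z,v\rangle^2\le C\|v\|_F^2$. ∎

## References

Alquier, P., V. Cottet, and G. Lecué (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Stat. 47*, 2117–2144.

Elsener, A. and S. van de Geer (2019). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. *IEEE Trans. Inf. Theory 65*, 1452–1472.

Foster, D. J., A. Sekhari, and K. Sridharan (2018). Uniform convergence of gradients for non-convex learning and optimization. In *Advances in Neural Information Processing Systems 31*.

Jordan, M. I., J. D. Lee, and Y. Yang (2019). Communication-efficient distributed statistical inference. *J. Am. Stat. Assoc. 114*, 668–681.

Kilmer, M. and C. Martin (2011). Factorization strategies for third-order tensors. *Linear Algebra Appl. 435*, 641–658.

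Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lian, H. (2021). Learning rate for convex support tensor machines. *IEEE Trans. Neural Netw. Learn. Syst. 32*, 3755–3760.

Lu, C., J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan (2020). Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE Trans. Pattern Anal. Mach. Intell. 42*, 925–938.

Mei, S., Y. Bai, and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Ann. Stat. 46*, 2747–2774.

Negahban, S., P. Ravikumar, M. Wainwright, and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci. 27*, 538–557.

Shamir, O., N. Srebro, and T. Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. In *Proceedings of the 31st International Conference on Machine Learning*.

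Song, Z., L. Wang, R. Zhang, and W. Zhao (2025). Communication-efficient estimation of regularized smoothed support tensor machine. *Stat. Sinica*, Preprint SS-2025-0109. doi:10.5705/ss.202025.0109.

Tan, K. M., H. Battey, and W.-X. Zhou (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *J. Mach. Learn. Res. 23*. arXiv:2110.13113.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Stat. 36*, 614–645.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, B., L. Zhou, Y. Gu, and H. Zou (2023). Density-convoluted support vector machines for high-dimensional classification. *IEEE Trans. Inf. Theory 69*, 2523–2536.

Wang, J., M. Kolar, N. Srebro, and T. Zhang (2017). Efficient distributed learning with sparsity. In *Proceedings of the 34th International Conference on Machine Learning*.

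Wang, Y., W. Lu, L. Wang, Z. Zhu, H. Lin, and H. Lian (2025). Regularized adaptive Huber matrix regression and distributed learning. *Stat. Sinica 35*, 919–937.

Xu, W., J. Liu, and H. Lian (2024). Distributed estimation of support vector machines for matrix data. *IEEE Trans. Neural Netw. Learn. Syst. 35*, 6643–6653.
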